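# A Logistic Learner's Memory Is Set by Its Future

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner can forget almost all of a long history if it knows how much more it will be asked to learn. We quantify this for regularized logistic regression with bounded, unweighted examples in fixed dimension $d\ge2$. Suppose the present predictor is bounded. Supporting one more example to accuracy $\varepsilon$ then takes $\Theta\big(\log^{d+1}(1/\varepsilon)/(\log\log(1/\varepsilon))^d\big)$ bits, however long the history. Supporting $T$ more examples takes $T^{1-1/d}$ bits up to logarithms, even at small constant accuracy. We determine the joint dependence on $T$ and $\varepsilon$ up to constant factors whenever $\varepsilon\le T^{-\Omega(1)}$. The lower bound allows randomized codes and average error. Without a bound on the predictor, the exponent changes: learning $N$ examples in one pass to accuracy $N^{-1/3}$, or any finer polynomial accuracy, takes $\widetilde\Theta(N^{\min(1,d/4)})$ bits. Sublinear memory is thus possible in dimensions two and three, and impossible from dimension four on.

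## 1. How much memory does it take to learn from $T$ more examples?

Jenkinson Alvarez (2026) proves that exact cumulative logistic regression has no continuous state of fixed dimension, even on histories whose present predictor is zero. That paper notes that the obstruction gives no error floor independent of history length, and it proves a finite-bit law only for ridge regression. In its exact theory of residual losses the length of the future is irrelevant, since histories that agree after every single observation agree after every continuation.

We determine how much of this picture survives for logistic regression at finite accuracy. For bounded predictors, the dependence on the length of the past disappears, and a polynomial dependence on the length of the future replaces it.

Absorb each label into its feature, so that an observation is a point of the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. For a history $h$, put
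$$
\rho(t)=\log(1+e^{-t}),\qquad F_h(w)=\frac\lambda2|w|^2+\sum_{x\in h}\rho(x\cdot w),\qquad w_h=\arg\min F_h .
$$
Fix $d$, $\lambda>0$ and $W\ge0$. Constants depend only on these three parameters.

A *$B$-bit code* maps each history with $|w_h|\le W$, of any length, to one of at most $2^B$ states. Its decoder receives the state and a continuation $u$ of at most $T$ observations, and estimates $w_{hu}$. Let $B(T,\varepsilon)$ be the least $B$ for which the error can always be kept at most $\varepsilon$.

## 2. Bounded predictors: a sharp law in horizon and accuracy

Define
$$
\Psi(T,\ell)=
\begin{cases}
\ell^{d+1}/\log^d(e\ell^d/T), & T\le \ell^d,\\[2pt]
T^{1-1/d}\,\ell^2, & T\ge \ell^d .
\end{cases}
$$

**Theorem 1 (Horizon law).** Let $d\ge2$. There are $c,C,\varepsilon_0>0$ such that, for all integers $T\ge1$ and all $0<\varepsilon\le\varepsilon_0$,
$$
c\,\Psi\big(T,\log(1/\varepsilon)\big)\ \le\ B(T,\varepsilon)\ \le\ C\,\Psi\big(T,\log(T/\varepsilon)\big).
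$$
The lower bound holds on a finite family of equal-length histories with $w_h=0$. It also holds for randomized codes whose mean squared error is at most $\varepsilon^2$, averaged over a uniform member of this family and an independent random continuation. Both bounds remain valid for $d=1$ when $T\le\log(1/\varepsilon)$.

The two sides agree up to constants when $\varepsilon\le T^{-a}$ for a fixed $a>0$. At constant accuracy they differ by $O(\log^2T)$. Taking $T=1$ shows that the best one-update error of a $B$-bit logistic memory is
$$
\exp\Big(-\Theta\big((B\log^dB)^{1/(d+1)}\big)\Big).
$$
This includes the scalar case studied by Jenkinson Alvarez.

**A short future reaches only a sublevel set.** Losses are nonnegative, so $T$ new examples can raise the old objective by only $O(T)$. Rescale this sublevel set to be nearly round. At most $O(T/L)$ old examples then have norm above a threshold $L\ge1$, and we store those. The sum of the others is described by $O(L^{d-1})$ Taylor expansions. Balancing the two costs gives the exponent $1-1/d$ (Appendix A).

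**Unit weights cause the iterated logarithm.** General bounded analytic functions of $d$ variables need $\Theta(\log^{d+1}(1/\varepsilon))$ bits. One-step logistic responses need fewer. When $T=1$, only $O(L^{-2})$ examples have rescaled norm above $L<1$, and the sum of the rest is analytic out to radius about $1/L$.

**A repeated example reads a packed history.** For long horizons, we place about $\log(1/\varepsilon)$ examples in each of about $T^{1-1/d}$ directions. Each example carries about $\log(1/\varepsilon)$ bits in its length. Appending $T$ copies of one observation moves the optimum to a chosen point and exposes the old gradient there. A Fourier transform separates the directions, and power sums separate the lengths (Appendix B).

## 3. Recurrent memory: the same exponent in one pass

A *one-pass learner* knows the stream length $N\ge2$ and keeps only its state between observations. We count the bits of this state and do not charge for computation within an update.

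**Theorem 2 (One-pass attainment).** Let $d\ge2$, $\varepsilon\le1/2$ and $\ell=\log(NT/\varepsilon)$. There is a deterministic one-pass learner with $O(T^{1-1/d}\ell^2+\ell^{d+1})$ bits that has the following property. Whenever $|w_h|\le W$, its final state determines $w_{hu}$ within $\varepsilon$ for every continuation $u$ of length at most $T$.

**An example that can be merged now can still be merged later.** The learner keeps a weighted sublist of its examples. It uses Carathéodory's theorem to merge those that vary slowly on the current sublevel set. That set only shrinks as data arrive, so earlier merges stay valid (Appendix D).

## 4. Separable histories: sublinear memory ends in dimension four

For $d\ge3$ we have $d/4>1-1/d$. The next result therefore shows that the constant $W$ in Theorem 1 cannot be replaced by a large multiple of $\log T$.

**Proposition 3 (Confident predictors hide more).** Let $d\ge2$ and let $T$ be large. There are $2^{\Omega(T^{d/4}\log T)}$ histories of a common length $O(T^{d/4})$, each with $|w_h|=O(\log T)$, that are pairwise distinguishable in the following sense. For any two of them, some continuation made of $T$ copies of one observation gives optima at distance at least $T^{-1/2+0.9/d}$.

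The exponent $d/4$ also settles the unrestricted one-pass problem.

**Theorem 4 (One-pass logistic regression).** Let $d\ge2$, $\varepsilon\le1/2$ and $\alpha=\min(1,d/4)$.

1. A deterministic one-pass learner with $O(N^{\alpha}\log^{d+3}(N/\varepsilon))$ bits returns $w_h$ within $\varepsilon$ on every stream of length $N$.
2. A randomized one-pass learner that returns $w_h$ within $N^{-1/3}$ with probability $2/3$ on every such stream needs $\Omega(N^{\alpha})$ bits. This holds even with a free clock and free random bits.

**A curved cone holds many independent packings.** The predictors that correctly classify a separable history form a cone. We place a copy of the packing from Theorem 1 in each of many caps along its boundary. When the optimum is steered into one cap, the examples in all other caps have large margins and negligible loss (Appendix C). A covering bound for convex bodies limits the number of caps and gives the matching algorithm (Appendix D).

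## 5. Relation to earlier results

**Steering and analytic approximation are established.** Appending data to expose an old gradient is the identification method of Jenkinson Alvarez (2026). Woodruff and Yasuda (2023) also append examples, to bound mergeable logistic coresets. Huggins, Adams and Broderick (2017) use polynomial summaries on a bounded parameter domain. The entropy of analytic functions is classical (Kolmogorov and Tikhomirov, 1959). Our contribution is to find the region that a future of given length can expose, and the number of bits it holds.

**Earlier logistic bounds concern relative loss.** Munteanu et al. (2018) prove a nearly linear streaming lower bound without regularization. With regularization, Curtin et al. (2019) show that coresets in dimension three can need nearly $(N/\lambda)^{1/5}$ points. Both use points in convex position, an idea that Appendix C refines by packing each cap. Dexter, Drineas and Khanna (2024) bound data structures for loss queries, and Alishahi et al. (2026) give optimal dimension-free sampling bounds. To certify the optimum within $\varepsilon$ through a relative-loss guarantee requires relative error of order $\varepsilon^2/N$ in general. At that precision the sampling bounds exceed $N$. We know of no earlier matching bounds for either problem studied here.

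**The geometric tools have precedents.** John position and harmonic separation of ridge functions appear in zonoid approximation (Bourgain, Lindenstrauss and Milman, 1989) and in low-dimensional $\ell_1$ and SVM sketches (Li, Lin and Woodruff, 2023). Lemma 8 is a logistic counterpart that also resolves many lengths in each direction. It uses Prony's annihilating polynomial and an Ehrenpreis-type cutoff. Lemma 11 is a form of known covering bounds (Dudley, 1974; Arya, da Fonseca and Mount, 2017), proved here for completeness. Carathéodory reduction is used for least squares by Maalouf, Jubran and Feldman (2019).

**Scope.** Dimension and regularization are fixed, and the constants may grow quickly with $d$. The hard continuations need not resemble the past, so the lower bounds make no claim about stationary data. We do not bound running time. The logarithmic gaps in Theorem 4, and in Theorem 1 at coarse accuracy, remain open.

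**Conclusion.** At finite accuracy, readiness for one more example and readiness for many are different resources. For a bounded logistic predictor the first costs polylogarithmically many bits, while the second grows as $T^{1-1/d}$.

## Appendix A. The offline code: complete proof

Unnumbered constants $c,C$ may change from line to line.

### A.1 Analytic charts

Put $\phi(t)=\log\cosh(t/2)$, so that $\rho(t)=\log2-t/2+\phi(t)$. For real $t$,
$$
\phi(t)\asymp\min(|t|,t^2),\qquad 0<\phi''(t)\le\min(\tfrac14,e^{-|t|}),\qquad |\phi'''(t)|\le\phi''(t).
$$
The function $\phi'(t)=\frac12\tanh(t/2)$ is holomorphic and bounded on the simply connected set
$$\Omega=\{t\in\mathbb C:|\operatorname{Im}t|<2\ \text{ or }\ |\operatorname{Re}t|>1\}.$$
Hence $\phi$ extends to $\Omega$ with $|\phi(t)|\le C|t|$. Treating $|t_0|<4$ and $|t_0|\ge4$ separately gives
$$
t_0\in\mathbb R,\quad |t-t_0|\le1+|t_0|/4\quad\Longrightarrow\quad t\in\Omega. \tag{A.1}
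$$

Suppose $g$ is holomorphic and bounded by $A_0$ on the polydisc $|\zeta|_\infty\le J$, where $J\ge2$. Cauchy's estimates bound the coefficient of $\zeta^\alpha$ by $A_0J^{-|\alpha|}$. Keeping the $m^d$ terms with all $\alpha_j<m$ therefore gives
$$
\text{error at most } CA_0J^{-m}\text{ on }[-1,1]^d. \tag{A.2}
$$
A *chart* is a polynomial map $\gamma:\mathbb C^d\to\mathbb C^d$ with real coefficients. Its *cell* is $\gamma([-1,1]^d)$.

**Lemma 5.** Let $d\ge2$ and $L\ge1$. There are $O(L^{d-1})$ charts whose cells cover $\mathbb B$, such that $|\gamma(\zeta)|\le C$ and $\beta+z\cdot\gamma(\zeta)\in\Omega$ whenever $|\zeta|_\infty\le2$, $z\in L\mathbb B$ and $\beta\in[-W,W]$.

*Proof.* Fix a small constant $\kappa$. The chart $\kappa\zeta/L$ covers $|v|_\infty\le\kappa/L$. Up to sign and a permutation of coordinates, every other $v\in\mathbb B$ equals $r(1,y)$ with $r\in[\kappa/L,1]$ and $y\in[-1,1]^{d-1}$. Cover these points by the charts
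$$
\gamma(\zeta_1,\zeta')=r_0(1+\kappa\zeta_1)\Big(1,\ y_0+\frac{\kappa\zeta'}{Lr_0}\Big).
$$
Here $r_0=(1+\kappa)^{-j}\ge\kappa/L$ for an integer $j\ge0$, and $y_0$ runs over a grid of $O((Lr_0)^{d-1})$ points. The counts form a geometric series with sum $O(L^{d-1})$.

Every chart satisfies $|\gamma(\zeta)|\le C$. With $t_0=\beta+z\cdot\gamma(0)$, it also satisfies
$$|\beta+z\cdot\gamma(\zeta)-t_0|\le2\kappa(|t_0|+W)+4\sqrt d\,\kappa.$$
For small $\kappa$, (A.1) applies. ∎

**Lemma 6.** Let $K=\{\Delta\in R\mathbb B:\sum_i\alpha_i\phi(x_i\cdot\Delta)\le E\}$, where $\alpha_i\ge0$ and $E>0$. There is a matrix $A$ with $K\subset A\mathbb B$ and $\|A\|\le\sqrt dR$ such that the vectors $z_i=A^\top x_i$ satisfy
$$\sum_i\alpha_i\min(|z_i|,|z_i|^2)\le CE.$$

*Proof.* The set $K$ is a symmetric convex body. John's theorem gives $A$ with $d^{-1/2}A\mathbb B\subset K\subset A\mathbb B$. Sum the defining inequality of $K$ over the $d$ points $d^{-1/2}Ae_j$. ∎

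### A.2 The upper bound in Theorem 1

Put $\beta_i=x_i\cdot w_h\in[-W,W]$ and $\psi_\beta(t)=\phi(\beta+t)-\phi(\beta)-\phi'(\beta)t$. Since $\nabla F_h(w_h)=0$,
$$
F_h(w_h+\Delta)-F_h(w_h)=\frac\lambda2|\Delta|^2+\sum_i\psi_{\beta_i}(x_i\cdot\Delta).
$$
The bound $|\phi'''|\le\phi''$ gives $\psi_{\beta_i}\ge e^{-W}\phi$ on $\mathbb R$. Also $|\psi_{\beta_i}(t)|\le C\min(|t|,|t|^2)$ whenever $\beta_i+t\in\Omega$.

The total loss $U$ of the continuation is nonnegative and $T$-Lipschitz, and $U(w_h)\le(1+W)T$. Thus $F_h(w_{hu})-F_h(w_h)\le(1+W)T$. With $E=e^W(1+W)T$ and $R=1+\sqrt{2E/\lambda}$, it follows that
$$
w_{hu}-w_h\in K:=\Big\{\Delta\in R\mathbb B:\sum_i\phi(x_i\cdot\Delta)\le E\Big\}. \tag{A.3}
$$
Take $A$ and $z_i$ from Lemma 6. Let $\ell=\log(T/\varepsilon)$ and $\delta=c\varepsilon^2$. We encode
$$G(v)=\sum_i\psi_{\beta_i}(z_i\cdot v)$$
within $\delta$ on $\mathbb B$. Store $(\beta_i,z_i)$ whenever $|z_i|>L$. There are at most $CT/\min(L,L^2)$ such terms. Let $G_0$ be the sum of the others.

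*Case $T\ge\ell^d$.* Take $L=T^{1/d}/\ell$. On each chart of Lemma 5, $G_0\circ\gamma$ is holomorphic, and Lemma 6 bounds it by $CT$. By (A.2), $O(\ell^d)$ coefficients per chart suffice. The number of stored reals is
$$O(T/L+L^{d-1}\ell^d)=O(T^{1-1/d}\ell).$$

*Case $T\le\ell^d$, for any $d\ge1$.* Put $q=\ell^d/T$, $J=2q^{1/4}$ and $L=1/(\sqrt dJ)$. On $|\zeta|_\infty\le J$, each term of $G_0$ has $|z_i\cdot\zeta|\le1$, so $|G_0|\le CTJ^2$. By (A.2), $O((\ell/\log(eq))^d)$ coefficients suffice. The separately stored terms number $O(\ell^dq^{-1/2})$, which is within the same bound.

In both cases the number of stored reals, their magnitudes, and the sensitivity of the approximant to each of them are at most $e^{C\ell}$. So $O(\ell)$ bits per real give an approximant $\widehat G$ within $\delta$. Also store $\widehat w_h$ and $\widehat A$ within $c\delta/T$ of $w_h$ and $A$. The total is $O(\Psi(T,\ell))$ bits.

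The decoder finds a $\delta$-approximate minimizer $\widehat v\in\mathbb B$ of
$$\tfrac\lambda2|\widehat Av|^2+\widehat G(v)+U(\widehat w_h+\widehat Av).$$
This function is within $2\delta$ of $F_{hu}(w_h+Av)-F_h(w_h)$. By (A.3), the point $w_h+A\widehat v$ is $5\delta$-optimal for $F_{hu}$. Strong convexity places it within $\sqrt{10\delta/\lambda}$ of $w_{hu}$. The output $\widehat w_h+\widehat A\widehat v$ therefore has error at most $\varepsilon$. ∎

## Appendix B. Packed histories: complete lower bound

### B.1 Two families

Take integers $M\ge1$ and $b\ge n\ge1$. Write $v=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, and set
$$
V=[-1,1]\times[1,2]^{d-1},\qquad V^+=[-2,2]\times[\tfrac12,3]^{d-1},\qquad \Theta=\tfrac1{8dM}\{1,\dots,M\}^{d-1}.
$$
Then $|\theta\cdot y|\le1/4$ on $V$ for each direction $\theta\in\Theta$. When $d=1$ there is one direction and no variable $y$.

A *word* $\omega$ consists of integers $0\le k_{\theta j}<2^b$ for $\theta\in\Theta$ and $1\le j\le n$. It defines nodes
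$$
t_{\theta j}=\frac14+\frac{j-1}{4n}+\frac{k_{\theta j}}{8n2^b}\in[\tfrac14,\tfrac12].
$$
The Gilbert–Varshamov bound, for an alphabet of size $2^{nb}$, gives a set $\mathcal C$ of words with
$$\log_2|\mathcal C|\ge nbM^{d-1}/6 \tag{B.1}$$
in which any two words differ in at least a quarter of the directions.

Put $z_{\theta j}=a_{\theta j}(1,\theta)$ and $G_\omega(v)=\sum_{\theta,j}\phi(z_{\theta j}\cdot v)$. The lengths $a_{\theta j}$ and a scale $E$ are chosen in one of two ways. The integer $C_1$ and the constant $c_1\le1/4$ depend only on $d$ and are fixed in Lemma 8.

- **Long family** ($d\ge2$). Require $M=Ln$ with $L\ge1$, and $M\ge C_1b$. Set $a_{\theta j}=\pi L/\log(1/t_{\theta j})\in[2L,5L]$ and $E=M^d$.
- **Short family.** Require $M=n$, $L\le c_1$ and $n\log(1/L)\le b$. Set $a_{\theta j}=L\sqrt{t_{\theta j}}$ and $E=n^dL^2$.

In both families $|z_{\theta j}|\le6L$, and
$$|\nabla G_\omega|,\ \|\nabla^2G_\omega\|\le CE\quad\text{on }V^+. \tag{B.2}$$
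In the short family, each term contributes $O(L^2)$. In the long family, the gradient is at most $\sum|z_{\theta j}|\le CE$, and the Hessian is at most $CL^2n\sum_\theta e^{-2L|s+\theta\cdot y|}$. As $\theta_1$ varies, $s+\theta\cdot y$ runs through a progression of step at least $c/M$. The last sum is therefore at most $CM^{d-2}(1+M/L)\le CM^{d-2}n$, which proves (B.2).

**Lemma 7.** Suppose two words, with nodes $t$ and $t'$, differ in direction $\theta$. There is a polynomial $p$ of degree $2n-1$ that vanishes at every $t'_{\theta j}$ and at every $t_{\theta j}$ except one, $t_*$, where $|p(t_*)|\ge e^{-Cb}$. Moreover $|p|\le1$ on $[0,1]$, and its coefficients $p_i$ have absolute sum at most $4^n$.

*Proof.* Choose $j_0$ with $t_*=t_{\theta j_0}\ne t'_{\theta j_0}$, and put
$$p(t)=\prod_{j\ne j_0}(t-t_{\theta j})\prod_j(t-t'_{\theta j}).$$
The upper bounds are immediate. Since $\prod_{j\ne j_0}|j-j_0|\ge(n-1)!/2^{n-1}$ and $n\le b$,
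$$|p(t_*)|\ge\frac1{8n2^b}\prod_{j\ne j_0}\Big(\frac{|j-j_0|}{8n}\Big)^2\ge e^{-Cb}.\qquad∎$$

### B.2 Separation of gradients

**Lemma 8.** For suitable $C_1$ and $c_1$, and distinct $\omega,\omega'\in\mathcal C$, the function $g=\partial_s(G_\omega-G_{\omega'})$ satisfies
$$\|g\|_{L^2(V)}^2\ge e^{-Cb}E.$$
For the long family this also holds with $\rho$ in place of $\phi$.

*Proof for the long family.* Consider one term $f(s)=a\phi'(a(s+\tau))$, where $\tau=\theta\cdot y$. The characteristic function of the logistic density $\phi''$ gives
$$\int_{\mathbb R}f'(s)e^{i\xi s}\,ds=\frac{\pi\xi\, e^{-i\xi\tau}}{\sinh(\pi\xi/a)}.$$
The function $\phi'$ is odd, and $\phi'(t)=\frac12+\sum_{j\ge1}(-1)^je^{-jt}$ for $t>0$. Integrate by parts, and use this series in the boundary terms and the two tails. For $r\in[\frac12,1]$ and $\xi>0$ we obtain
$$
\int_{-r}^rf(s)e^{i\xi s}ds=\frac{i\pi e^{-i\xi\tau}}{\sinh(\pi\xi/a)}+\frac a\xi\sum_\pm\sum_{j\ge0}c_j^\pm e^{-ja(r\pm\tau)}e^{\pm i\xi r}, \tag{B.3}
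$$
where $|c_j^\pm|\le1$ and $c_j^\pm$ does not depend on $r$. Replacing $\phi$ by $\rho$ changes only $c_0^\pm$ and preserves this bound.

Now let $r=\frac12+U_1+\dots+U_M$, with $U_i$ independent and uniform on $[0,\frac1{2M}]$. If $\operatorname{Re}\mu\le0$, then $|\mathbb Ee^{\mu U_i}|\le4M/|\mu|$. For $\xi\ge12M$, the last term of (B.3) therefore has expectation $O(e^{-M})$.

Put $\chi(s)=\Pr(r\ge|s|)$, which lies in $[0,1]$ and vanishes outside $[-1,1]$. Sum over all terms, using $1/\sinh x=2\sum_{\nu\text{ odd}}e^{-\nu x}$. For real $k$ with $\xi=Lk\ge12M$,
$$
\int\chi(s)g(s,y)e^{i\xi s}ds=2\pi i\sum_\theta m_\theta(k)e^{-i\xi\theta\cdot y}+O(M^de^{-M}), \tag{B.4}
$$
where
$$m_\theta(k)=\sum_j\sum_{\nu\text{ odd}}\big(t_{\theta j}^{\nu k}-(t'_{\theta j})^{\nu k}\big).$$

Let $k_0=C_2b$ with $C_2\ge16\pi d$. For $k\ge k_0$, the sum in (B.4) has period $16\pi dM/\xi\le1$ in each coordinate of $y$. Whole period cells fill at least a $2^{1-d}$ fraction of $[1,2]^{d-1}$. By Parseval's identity, the sum has squared $L^2(dy)$ norm at least $2^{1-d}\sum_\theta|m_\theta(k)|^2$.

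In a direction where the words differ, Lemma 7 gives
$$
\Big|\sum_{i=0}^{2n-1}p_i\,m_\theta(k+i)\Big|\ge t_*^k|p(t_*)|-2n\sum_{\nu\ge3}2^{-\nu k}\ge4^{-k}e^{-Cb}-4n\,8^{-k}.
$$
Fix $C_2$ so large that the subtracted term is at most half of the first for $k\ge k_0$. Apply Cauchy–Schwarz and integrate over $k\in[k_0,k_0+1]$. This yields
$$\int_{k_0}^{k_0+2n}|m_\theta(k)|^2dk\ge e^{-Cb}.$$
At least $M^{d-1}/4$ directions have this property. Plancherel's theorem in $s$, restricted to $\xi\in[Lk_0,Lk_0+2M]$, now gives
$$\|g\|_{L^2(V)}\ge\big(e^{-Cb}LM^{d-1}\big)^{1/2}-CM^{d+1/2}e^{-M}.$$
Here $LM^{d-1}=E/n$. If $M\ge C_1b$ with $C_1$ large, the second term is at most half of the first.

*Proof for the short family.* From $\cosh(t/2)=\prod_{\nu\text{ odd}}(1+t^2/(\nu\pi)^2)$, the Taylor coefficients $\phi_k$ of $\phi$ satisfy $(2\pi)^{-k}\le|\phi_k|\le1/k$ for even $k\ge2$. The others vanish. Define
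$$\mu(i,\alpha)=\sum_{\theta,j}\theta^\alpha\big(t_{\theta j}^i-(t'_{\theta j})^i\big).$$
For $|\alpha|<2i$, the coefficient of $s^{2i-|\alpha|-1}y^\alpha$ in $g$ is a positive integer times $\phi_{2i}L^{2i}\mu(i,\alpha)$.

Choose a direction where the words differ. Let $\Lambda$ be the tensor Lagrange polynomial equal to one there and zero on the rest of $\Theta$. Its degree is below $dn$. By the factorial bound in Lemma 7, its coefficients have absolute sum at most $e^{Cn}$.

Summing $t^{dn}p(t)\Lambda(\theta)$ over the nodes of $\omega$, and subtracting the sum for $\omega'$, leaves $t_*^{dn}p(t_*)$. Hence $|\mu(i,\alpha)|\ge e^{-Cb}$ for some $|\alpha|<dn\le i\le(d+2)n$. Since $n\log(1/L)\le b$, some coefficient of $g$ of degree at most $2(d+2)n$ has modulus at least $e^{-C_3b}$.

Let $P_m$ be the Taylor polynomial of $g$ of degree $m\ge2(d+2)n$. Expanding in tensor Legendre polynomials on $V$ shows that each coefficient of $P_m$ is at most $C_4^m\|P_m\|_{L^2(V)}$, for some $C_4\ge1$. On $V$ we have $|z_{\theta j}\cdot v|\le2L$, so $|g-P_m|\le n^d(2L)^m$. With $c_1=1/(4C_4)$,
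$$\|g\|_{L^2(V)}\ge C_4^{-m}\big(e^{-C_3b}-Cn^d2^{-m}\big).$$
Take $m$ to be a large constant multiple of $b$, and note that $E\le e^{db}$. ∎

### B.3 Bounded continuations expose gradients

**Lemma 9.** Let $\Phi,\Phi'$ be smooth strongly convex functions on $\mathbb R^d$. Suppose their gradients and Hessians have norm at most $H\le T/(8\sqrt d)$ on $V^+$. Let $v(z)$ and $v'(z)$ be their minimizers after adding $T\rho(z\cdot v)$, and put $\mathcal Z=(4H/T)\mathbb B$. Then $v(\mathcal Z)\supset V$. Moreover, if $z\in\mathcal Z$ and $v=v(z)\in V$, then
$$|\nabla\Phi(v)-\nabla\Phi'(v)|\le4H|v(z)-v'(z)|.$$

*Proof.* Given $v\in V$, try $z=\alpha\nabla\Phi(v)$. Stationarity at $v$ holds if $T\alpha=1+e^{z\cdot v}$. The left side is smaller at $\alpha=0$. It is larger at $\alpha=4/T$, where $|z||v|\le1$. So a solution exists with $z\in\mathcal Z$.

If $|v(z)-v'(z)|\ge1/2$, the inequality follows from the gradient bounds. Otherwise the segment between these points lies in $V^+$. There the continued objective for $\Phi'$ has Hessian norm at most $H+T|z|^2/4\le2H$. Its gradient is zero at $v'(z)$ and equals $\nabla\Phi'(v)-\nabla\Phi(v)$ at $v$. ∎

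### B.4 The lower bound in Theorem 1

Take either family with $n\ge36$ and $E\le c_2T$, for a small constant $c_2$. Let $h_\omega$ consist of the observations $\pm z_{\theta j}/\sqrt E$. These lie in $\mathbb B$, and $w_{h_\omega}=0$ by symmetry. Up to an additive constant,
$$\Phi_\omega(v):=F_{h_\omega}(\sqrt E\,v)=\tfrac\lambda2E|v|^2+2G_\omega(v).$$
By (B.2), Lemma 9 applies with $H=CE$. Draw $Z$ uniformly from $\mathcal Z$, and let $u$ be $T$ copies of $Z/\sqrt E$. This observation lies in $\mathbb B$ when $c_2$ is small. Its law does not depend on $\omega$, and $w_{h_\omega u}=\sqrt E\,v_\omega(Z)$.

Where $z\in\mathcal Z$ and $v_\omega(z)\in V$, implicit differentiation gives $\|Dv_\omega(z)\|\le2T/(\lambda E)$. So $|\det Dv_\omega|\le C/\operatorname{vol}(\mathcal Z)$ there. Lemma 8, the area formula and Lemma 9 give
$$
e^{-Cb}E\le\int_V|\nabla\Phi_\omega-\nabla\Phi_{\omega'}|^2\le CE^2\,\mathbb E|v_\omega(Z)-v_{\omega'}(Z)|^2.
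$$
Thus, for a constant $C_5\ge1$ and all distinct $\omega,\omega'\in\mathcal C$,
$$\mathbb E|w_{h_\omega u}-w_{h_{\omega'}u}|^2\ge e^{-C_5b}.$$
Put $\ell=\log(1/\varepsilon)$ and $b=\lfloor\ell/C_5\rfloor$. The response functions are then at $L^2$ distance at least $\sqrt\varepsilon>4\varepsilon$ from one another.

Suppose a randomized code has mean squared error at most $\varepsilon^2$. Fix its coins so that this remains true. By Markov's inequality, at least three quarters of the words are decoded within $2\varepsilon$ in $L^2$. No two of them share a state, so $2^B\ge\frac34|\mathcal C|$.

It remains to choose the family.

- If $d\ge2$ and $c_2T\ge(C_1b)^d$, use the long family with $n=b$ and $L=\lfloor(c_2T)^{1/d}/b\rfloor$. Then (B.1) gives $B\ge cT^{1-1/d}\ell^2$. In this case $T\ge c\ell^d$.
- Otherwise, use the short family with $L=\min(c_1,\sqrt{c_2T/b^d})$ and $n=\lfloor b/\log(1/L)\rfloor$. Then (B.1) gives $B\ge c\ell^{d+1}/\log^d(e+\ell^d/T)$. In this case $T\le C\ell^d$.

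Both choices satisfy $E\le c_2T$, and $n\ge36$ once $\varepsilon_0$ is small. In each case the bound is $\Omega(\Psi(T,\ell))$. ∎

## Appendix C. Packings along a cone

### C.1 Proof of Proposition 3

Use the long family with $n=1$ and $L=M=\lfloor(cT)^{1/d}\rfloor$. Take $b=\lfloor c'\log T\rfloor$. Both $c$ and $c'$ are small constants. Write $v=(s,y_1,y')$ with $y'\in\mathbb R^{d-2}$. For $p\in\mathbb R^{d-2}$, define
$$S_pv=(s-2p\cdot y'+|p|^2y_1,\ y_1,\ y'-py_1).$$
Direct substitution gives $S_pS_q=S_{p+q}$. For $v\in V^+$ and $\theta\in\Theta$,
$$(1,\theta)\cdot S_pv\ge|p|^2/2-C|p|-C\ge1\quad\text{if }|p|\ge C_6. \tag{C.1}$$

Let $P=M^{(d-2)/4}$ and $\mathcal P=\{p\in C_6\mathbb Z^{d-2}:|p|\le P\}$. This set is a single point when $d=2$. For $p\in\mathcal P$, put
$$A_p=C_7M\operatorname{diag}(1,P^2,P,\dots,P)\,S_{-p}.$$
Inspecting the columns of $A_p^{-1}$ gives $\|A_p^{-1}\|\le1/(6M)$ for large $C_7$. Inspecting the rows of $A_p$ gives $\|A_p\|\le CMP^2=C\sqrt E$.

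Choose a word $\omega_p\in\mathcal C$ for every $p\in\mathcal P$. The history contains $A_p^{-\top}z\in\mathbb B$ for every $p$ and every vector $z$ of $\omega_p$. Its length is
$$|\mathcal P|M^{d-1}\asymp M^{(d-2)^2/4+d-1}=M^{d^2/4}\asymp T^{d/4}.$$
By (B.1), there are $2^{\Omega(T^{d/4}\log T)}$ such histories. Every observation has first coordinate at least $2/C_7$. Evaluating $F_h$ at $C(\log T)e_1$ gives $\min F_h=O(\log^2T)$, and hence $|w_h|=O(\log T)$.

Suppose $h$ and $h'$ differ at $p$. Put $\Phi(v)=F_h(A_pv)$ and $\Phi'(v)=F_{h'}(A_pv)$. On $V^+$, an observation with index $q\ne p$ has margin $z\cdot S_{q-p}v\ge2M$, by (C.1). Together these observations contribute at most $M^Ce^{-2M}$ to gradients and Hessians.

By (B.2), $\sum|z|\le CE$ and $\|A_p\|^2\le CE$, Lemma 9 applies with $H=CE$. Lemma 8, applied to $\rho$, gives a point $v\in V$ with
$$|\nabla\Phi(v)-\nabla\Phi'(v)|\ge e^{-Cb}\sqrt E.$$
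Choose $z\in\mathcal Z$ with $v(z)=v$, and append $T$ copies of $A_p^{-\top}z\in\mathbb B$. The two optima differ by at least
$$6M|v(z)-v'(z)|\ge e^{-Cb}M/\sqrt E\ge T^{-1/2+0.9/d},$$
provided $c'$ is small and $T$ is large. ∎

### C.2 The lower bound in Theorem 4

Data supported on four coordinates have their optimum in that subspace, so we may assume $d\le4$. Apply Proposition 3 with $T=\lfloor cN\rfloor$. Pad the streams to length $N$ with zero vectors, which do not affect the optimum. The separation is at least $T^{-0.275}$.

All optima have norm $O(\sqrt N)$. Implicit differentiation then shows that the optimum is $N^{O(1)}$-Lipschitz in the repeated observation. So one fixed net $X\subset\mathbb B$ of $N^{O(1)}$ observations separates every pair of histories by at least $N^{-0.3}$.

Run $O(\log N)$ independent copies of a $B$-bit learner, and take coordinatewise medians of their outputs. For each history, with probability at least $3/4$, the medians are within $\sqrt dN^{-1/3}$ for all continuations from $X$ simultaneously. Fix the coins so that this holds for three quarters of the histories. For large $N$, those histories must leave distinct tuples of states. Hence $B\log N\ge cN^{d/4}\log N$. ∎

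## Appendix D. One-pass upper bounds

Let $\ell=\log(NT/\varepsilon)$, with $T=1$ for Theorem 4. First round each coordinate of each observation toward zero, to $O(\ell)$ bits. All optima have norm $O(\sqrt{N+T})$. By strong convexity, this rounding moves each of them by at most $\varepsilon/2$. We therefore work with the rounded stream, replacing $W$ by $W+1$ in Theorem 2.

### D.1 Merging on shrinking level sets

Fix $f\in\{\rho,\phi\}$, a radius $R\ge1$, and a level $E\ge\max(1,Nf(0))$. A *list* is a collection of observations with nonnegative weights $\alpha_i$ of total at most $N$. Its loss is $\mathcal L(w)=\sum_i\alpha_if(x_i\cdot w)$. Its *level sets* are
$$\{w\in R\mathbb B:\mathcal L(w)\le E'\},\qquad E\le E'\le E+2.$$
They are convex and contain zero.

**Lemma 10.** Let $0<\delta\le1/(6N^2)$. Suppose each observation is designated *light* or *heavy* for each level set $K$, and light observations stay light when $K$ shrinks. Suppose also that, for every list and each of its level sets $K$:

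1. at most $m$ entries of weight one are heavy;
2. some linear space of dimension at most $m$ contains a uniform $\delta$-approximation to $f(x\cdot w)$ on $K+W\mathbb B$ for every light $x$.

Then a one-pass learner can keep a list of at most $2m+1$ entries, with weights of $O(\log(N(R+W)/\delta))$ bits, whose final loss $\mathcal L_N$ has the following properties. It determines a set
$$\widehat K\supset\Big\{w\in R\mathbb B:\sum_{x\in h}f(x\cdot w)\le E\Big\},$$
and it is within $3N^2\delta$ of $\sum_{x\in h}f(x\cdot w)$ on $\widehat K+W\mathbb B$.

*Proof.* Put $E_t=E+2-t/N$. At time $t$, append the new observation with weight one. Call the resulting loss $\widetilde{\mathcal L}_t$, and let $K_t$ be its level set at $E_t$.

By Carathéodory's theorem, at most $m+1$ of the light entries can be reweighted to preserve both the total light weight and the weighted sum of their approximants. Keep only these light entries. Round their weights down to a dyadic grid of spacing at most $\delta/(1+R+W)$. The new loss satisfies
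$$|\mathcal L_t-\widetilde{\mathcal L}_t|\le3N\delta\le\tfrac1{2N}\quad\text{on }K_t+W\mathbb B. \tag{D.1}$$

We claim that
$$\{w\in R\mathbb B:\mathcal L_t(w)\le E_{t+1}\}\subset K_t. \tag{D.2}$$
If $w\in R\mathbb B\setminus K_t$, the segment $[0,w]$ contains a point $w'$ with $\widetilde{\mathcal L}_t(w')=E_t$. By (D.1), $\mathcal L_t(w')>E_{t+1}>\mathcal L_t(0)$. Convexity gives $\mathcal L_t(w)>E_{t+1}$, which proves (D.2).

Since $\widetilde{\mathcal L}_{t+1}\ge\mathcal L_t$, we get $K_{t+1}\subset K_t$. A heavy entry has therefore never been light and still has weight one. This bounds the size of the list.

Let $\widehat K$ be the left side of (D.2) at $t=N$. It lies in every $K_t$, so the errors in (D.1) sum to the stated bound. Finally, suppose the true total loss at $w\in R\mathbb B$ is at most $E$. Induction using (D.1) shows that $w\in K_t$ and $\mathcal L_t(w)\le E+1/2$ for every $t$. Hence $w\in\widehat K$. ∎

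In both applications below, take $\delta=c\varepsilon^2/N^2$.

### D.2 Proof of Theorem 2

Use $f=\phi$, with $E$ and $R$ as in (A.3). Let $L=\max(1,T^{1/d}/\ell)$. Call $x$ light if $|x\cdot w|\le L$ on $K$.

By Lemma 6, at most $CT/L$ entries of weight one are heavy. Apply John's theorem to $K+W\mathbb B$. In the resulting coordinates this set lies in $\mathbb B$, and light observations have norm at most $\sqrt d(L+W)$. Lemma 5 and (A.2) then give condition 2, using piecewise polynomials of total dimension $O(L^{d-1}\ell^d)$.

Lemma 10 therefore uses $O(T^{1-1/d}\ell^2+\ell^{d+1})$ bits. Also store $\sum_{x\in h}x$, which determines the linear part of $F_h$. The decoder then knows $F_{hu}$ within $3N^2\delta$ on $\widehat K+W\mathbb B$. By (A.3), this set contains $w_{hu}$. Minimizing over it gives error at most $\varepsilon/2$. ∎

### D.3 Covering a convex set by interior ellipsoids

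**Lemma 11.** Let $Q\subset[-1,1]^k$ be compact and convex, let $0<t\le1$, and put $Q^+=Q+t\mathbb B^k$. For $0<\eta\le1/2$, the set $Q$ is covered by
$$O\big(\eta^{-k}t^{-(k-1)/2}\log(2/t)\big)$$
sets $y_0+\eta\mathcal E_{y_0}$. Here $y_0\in Q$, and $\mathcal E_{y_0}$ is a centered ellipsoid with $y_0+\mathcal E_{y_0}\subset Q^+$.

*Proof.* The interior of $Q^+$ has a self-concordant barrier $\beta$ with parameter $\nu=O(k)$ (Nesterov and Nemirovskii, 1994, Chapter 2). Put $\mathcal E_y=\{e:e^\top\nabla^2\beta(y)e\le1\}$. We use three standard properties:

- $\nabla^2\beta\succ0$ and $y+\mathcal E_y\subset Q^+$;
- $\frac14\nabla^2\beta(y)\preceq\nabla^2\beta\preceq4\nabla^2\beta(y)$ on $y+\frac12\mathcal E_y$;
- $\nabla\beta(y)\cdot(y'-y)\le\nu$ for all $y'\in Q^+$.

Choose a maximal disjoint family of sets $y_0+\frac\eta8\mathcal E_{y_0}$ with $y_0\in Q$. For any $y\in Q$, the set $y+\frac\eta8\mathcal E_y$ meets one of them. Comparing Hessians at a common point gives $\mathcal E_y\subset4\mathcal E_{y_0}$. Thus $y\in y_0+\eta\mathcal E_{y_0}$.

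Each member of the family has mass at least $c\eta^k$ under the measure $\sqrt{\det\nabla^2\beta}\,dy$. Each lies at distance at least $t/2$ from $\partial Q^+$, because that distance is concave on $Q^+$.

The layer at distance between $\tau$ and $2\tau$ from $\partial Q^+$ has volume $O(\tau)$. On this layer $|\nabla\beta|\le\nu/\tau$. Since $\nabla\beta$ is injective, the integral of $\det\nabla^2\beta$ over the layer is $O(\tau^{-k})$. By Cauchy–Schwarz, the layer has mass $O(\tau^{-(k-1)/2})$. Summing over dyadic $\tau\ge t/2$ bounds the size of the family. ∎

### D.4 The upper bound in Theorem 4

For $d\ge4$, store the rounded stream. For $d\in\{2,3\}$, apply Lemma 10 with
$$f=\rho,\qquad W=0,\qquad E=N,\qquad R=\sqrt{N(1+2/\lambda)}.$$
Let $L=N^{1/d}$ and $t=L/(4R)$. Call $x$ light if $x\cdot w\ge-L$ on $K$.

*Sections.* Fix a small constant $\kappa$. Up to sign and a permutation of coordinates, each $w\in K$ with $|w|_\infty\ge\kappa$ equals $r(1,y)$ with $y\in[-1,1]^{d-1}$. Choose $r_0=\kappa(1+\kappa)^j$ with $r_0\le r<(1+\kappa)r_0$. Since $K$ is convex and contains zero, $y$ lies in the convex section
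$$Q=\{y\in[-1,1]^{d-1}:r_0(1,y)\in K\}.$$
There are $O(\ell)$ nonempty sections. On each, $f_x(y)=r_0\,x\cdot(1,y)$ is affine and $R$-Lipschitz. If $f_x\ge-a$ on $Q^+$, the symmetry of $\mathcal E_{y_0}$ gives
$$|\nabla f_x\cdot e|\le f_x(y_0)+a\qquad(e\in\mathcal E_{y_0}). \tag{D.3}$$

*Heavy entries.* Apply Lemma 11 to every section with $\eta=1/2$. The points $r_0(1,y_0)$ form a set $Y\subset K$ of size $O(t^{-(d-2)/2}\ell^2)$.

If $x$ is heavy, then some section has $\min_Qf_x=-\mu\le-L/2$. On $Q^+$ we have $f_x\ge-\mu-L/4\ge-3\mu/2$. Choose $y_0$ so that $y_0+\frac12\mathcal E_{y_0}$ contains a minimizer on $Q$. By (D.3),
$$\mu/2\ge\tfrac12\big(f_x(y_0)+3\mu/2\big),$$
so $f_x(y_0)\le-L/4$. Each heavy entry of weight one thus has loss at least $L/4$ at some point of $Y$. The total loss at each such point is at most $N+2$. There are therefore $O(t^{-(d-2)/2}\ell^2N/L)$ such entries.

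*Light entries.* Now $f_x\ge-2L$ on $Q^+$. Apply Lemma 11 with $\eta=\kappa/L$, and write $\mathcal E_{y_0}=\Gamma\mathbb B^{d-1}$. The charts
$$\gamma(\zeta_1,\zeta')=r_0(1+\kappa\zeta_1)(1,\ y_0+\eta\Gamma\zeta'),$$
together with the chart $\kappa\zeta$, have cells covering $K$. Put $t_0=x\cdot\gamma(0)$, so that $|t_0|\le R$. By (D.3),
$$|x\cdot\gamma(\zeta)-t_0|\le C\kappa(|t_0|+2)\qquad(|\zeta|_\infty\le2),$$
where $C$ depends only on $d$. For small $\kappa$, (A.1) shows that $\rho(x\cdot\gamma)$ is holomorphic and $O(R)$ on this polydisc. By (A.2), condition 2 holds with dimension $O(t^{-(d-2)/2}L^{d-1}\ell^{d+2})$.

*Total.* We have $N/L=L^{d-1}=N^{1-1/d}$, and
$$t^{-(d-2)/2}N^{1-1/d}\asymp N^{(d-2)^2/(4d)+1-1/d}=N^{d/4}.$$
Lemma 10 therefore uses $O(N^{d/4}\ell^{d+3})$ bits. Since $F_h(w_h)\le F_h(0)\le N$, the optimum lies in $\widehat K$. Minimizing $\frac\lambda2|w|^2+\mathcal L_N(w)$ over $\widehat K$ returns it within $\varepsilon/2$. ∎
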